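\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\dH}{\,d\mathcal{H}^{d-1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ker}{\operatorname{Ker}}

\title{On Removable Singularities in Residual Minimization:\\ One Test Function, Deviation, and Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual minimization (RM) methods, such as the physics-informed neural network (PINN), do not see the jumps of a coefficient. Luo and Zhou modelled this effect by a modified equation and showed that its solution deviates from the exact one, both generically and severely. Their analysis rests on a necessary and sufficient condition for the jump set of a coefficient to be removable. We give a proof of this theorem in a few lines. The test function is the mollified coefficient itself, multiplied by the mollification length, and the argument needs only the definition of a jump point and dominated convergence. The same function yields the theorems on deviation and implicit bias for linear equations and systems, and on deviation for quasilinear equations. It also shows that the relative deviation is unbounded without any separation assumption on the interfaces.
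\end{abstract}

\noindent\textbf{Keywords}: residual minimization, PINN, removable singularity, implicit bias

\noindent\textbf{AMS}: 26B30, 35D30, 35R05, 65N15

\tableofcontents

\section{Introduction}

Many neural network solvers for partial differential equations minimize the squared residual of the equation at sampled points. The deep Galerkin method~\cite{SS} and the PINN~\cite{RPK} are the best known of these residual minimization (RM) methods. Convergence results are available when the solution is regular~\cite{SDK}. For discontinuous coefficients one can build the interface conditions into the method~\cite{TLHL,WZTL}. Other obstructions to recovering a solution from its residual are studied in~\cite{ETO}.

Luo and Zhou~\cite{LZ} explained what the plain RM method does to an elliptic equation whose coefficient $\chi$ has jumps. The samples miss the jump set, so the risk is that of a modified equation, in which the jump part of $D\chi$ has been deleted. They proved that the modified solution differs from the exact one for generic data, that the relative difference is unbounded, and that a small risk forces a trial function towards the modified solution and away from the exact one.

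The central theorem behind these conclusions is their characterization of removable singularities~\cite[Theorem~4.3]{LZ}. It says that the jump set is $\Hd$-null if and only if a certain flux through it vanishes for every test function. Their proof selects a $C^1$ hypersurface by the rectifiability theorem, flattens it, extracts a dyadic cube from a covering, and cuts off a level set function near that cube. A further smoothing step makes the result usable for equations. A further rescaling, which requires the interfaces to be uniformly separated, gives the unbounded relative deviation. We know of no other proof in the literature.

In this paper all of these constructions are replaced by the formula
\[
v_h=h\,\zeta\,(\rho_h*\chi),
\]
where $\rho_h$ is a smoothing kernel of width $h$ and $\zeta$ is a fixed cutoff. In short, \textbf{the coefficient supplies its own test function}. The gradient of $v_h$ is bounded, and at every jump point it tends to $\zeta$ times the jump vector. By ellipticity the flux of $v_h$ stays positive, while its $H^1$ norm tends to zero.

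That the scaled derivative of a smoothing kernel detects jumps is a classical idea of edge detection; see Canny~\cite{Ca} and the concentration kernels of Gelb and Tadmor~\cite{GeT}. For bounded BV functions, blow-up at jump points followed by dominated convergence is used by Poliakovsky~\cite[(2.16)--(2.17)]{Po}, and the scaling of $\|\rho_h*\chi\|_{H^1}$ is known from his work~\cite[(1.3)]{Po}. Gradients transversal to a general singular measure can be prescribed by the much deeper Lusin type theorem of De Masi and Marchese~\cite{DM}. None of these results is invoked below. Our contribution is the use of $v_h$ as the test function in the problem of~\cite{LZ}, and the proofs that follow from this choice.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} compares our statements with those of~\cite{LZ}. The main theorem is proved in Section~\ref{sec:rem}, which can be read directly after Section~\ref{sec:jump}. Section~\ref{sec:lin} deduces deviation and implicit bias, and Section~\ref{sec:quasi} treats quasilinear equations. The appendices state the textbook facts we quote and describe the data for which there is no deviation.

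\section{Preliminaries}\label{sec:pre}

Throughout, $\Omega\subset\R^d$ is a bounded domain, with $C^{1,1}$ boundary whenever an equation is posed on it. The positive constants $c$ and $C$ never depend on the small parameters $h$ and $\varepsilon$.

\subsection{Jump points and the flux through them}\label{sec:jump}

Let $\chi\in L^\infty(\Omega)$, and let $B_1$ be the unit ball. A point $x\in\Omega$ belongs to the \textbf{jump set} $J_\chi$ if there are numbers $\chi^+\ne\chi^-$ and a unit vector $\nu$ such that
\begin{equation}\label{eq:jump}
\chi(x+h\,\cdot)\longrightarrow \chi^-+(\chi^+-\chi^-)\mathbf 1_{\{y\cdot\nu>0\}}
\quad\text{in }L^1(B_1)\text{ as }h\to0^+ .
\end{equation}
The \textbf{jump vector} is $j=j_\chi=(\chi^+-\chi^-)\nu$ on $J_\chi$, and $j=0$ elsewhere. It is a Borel function, and $0<|j|\le2\|\chi\|_{L^\infty}$ on $J_\chi$.

Suppose that $\Upsilon$ assigns to each $v\in C_c^1(\Omega)$ a Borel field $\Upsilon[v]$ of symmetric $d\times d$ matrices. We call $\Upsilon$ \textbf{uniformly elliptic} if there are $\lambda_0,\Lambda_0>0$ with
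\begin{equation}\label{eq:ell}
\lambda_0|\xi|^2\le\xi\cdot\Upsilon[v](x)\xi\le\Lambda_0|\xi|^2
\qquad\text{for all }v,\ x\in\Omega,\ \xi\in\R^d .
\end{equation}
The dependence on $v$ is arbitrary; in particular it need not be continuous. The flux introduced in~\cite{LZ} is
\[
\mu(\Omega;\chi,\Upsilon,v)=\int_{J_\chi}j\cdot\Upsilon[v]\,Dv\dH .
\]

\subsection{Original and modified equations}\label{sec:eq}

A function $\chi$ is in $SBV(\Omega)$ if it has bounded variation and $D\chi=\nabla\chi\,dx+j\,\Hd$ with $\nabla\chi\in L^1$. Written out, this means
\begin{equation}\label{eq:sbv}
-\int_\Omega(\chi\dv F+\nabla\chi\cdot F)\,dx=\int_{J_\chi}j\cdot F\dH
\qquad\text{for all }F\in C_c^1(\Omega;\R^d).
\end{equation}
It is in $SBV^\infty(\Omega)$ if moreover $\nabla\chi\in L^\infty$. We work under the hypothesis of~\cite{LZ}.

\begin{assumption}[coefficients]\label{as:coef}
For $1\le\alpha,\beta\le d'$ we have $A^{\alpha\beta}=\chi^{\alpha\beta}\bar A^{\alpha\beta}$. The matrices $\bar A^{\alpha\beta}\in C^1(\bar\Omega)$ are symmetric and uniformly positive definite. The functions $\chi^{\alpha\beta}\in SBV^\infty(\Omega)$ lie between two positive constants. The set $J=\bigcup_{\alpha,\beta}J_{\chi^{\alpha\beta}}$ satisfies $0<\Hd(J)<\infty$.
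\end{assumption}

For $w\colon\Omega\to\R^{d'}$, the \textbf{original operator} and the \textbf{modified operator} are
\begin{align*}
(Lw)^\alpha&=-\sum_\beta\dv\big(\chi^{\alpha\beta}\bar A^{\alpha\beta}Dw^\beta\big),\\
(\tilde Lw)^\alpha&=-\sum_\beta\Big(\chi^{\alpha\beta}\dv\big(\bar A^{\alpha\beta}Dw^\beta\big)+\nabla\chi^{\alpha\beta}\cdot\bar A^{\alpha\beta}Dw^\beta\Big).
\end{align*}
We omit $(\Omega;\R^{d'})$ from the names of function spaces and put $Y=H_0^1\cap H^2$. The maps $L\colon H_0^1\to H^{-1}$ and $\tilde L\colon Y\to L^2$ are bounded. For data $f$ in $X=\tilde L(Y)$, an \textbf{exact solution} is a $u\in H_0^1$ with $Lu=f$, and a \textbf{modified solution} is a $\tilde u\in Y$ with $\tilde L\tilde u=f$. The \textbf{modified risk} of $w\in Y$ is $\tilde R(w)=\|\tilde Lw-f\|_{L^2}^2$, since the boundary penalty vanishes on $Y$.

Apply~\eqref{eq:sbv} to $\chi^{\alpha\beta}$ with $F=\varphi^\alpha\bar A^{\alpha\beta}Dw^\beta$, and sum over $\alpha,\beta$. This gives
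\begin{equation}\label{eq:defect}
\langle\tilde Lw-Lw,\varphi\rangle=\sum_{\alpha,\beta}\int_J\varphi^\alpha\,j_{\chi^{\alpha\beta}}\cdot\bar A^{\alpha\beta}Dw^\beta\dH
\qquad\text{for }w,\varphi\in C_c^\infty .
\end{equation}
Statements that involve solution operators need both problems to be well posed.

\begin{assumption}[well-posedness]\label{as:wp}
The map $L\colon H_0^1\to H^{-1}$ is an isomorphism, and there is a constant $C_*$ with $\|w\|_{H^2}\le C_*\|\tilde Lw\|_{L^2}$ for all $w\in Y$.
\end{assumption}

For $d'=1$ this follows from Assumption~\ref{as:coef}, and $X=L^2$; see Appendix~\ref{app:facts}. For systems, the estimate is \cite[Assumption~3.2]{LZ}, and the invertibility of $L$ is obtained there from the Hadamard--Legendre condition. We list invertibility as a hypothesis because bounds on the individual blocks do not imply it, as the case of equal blocks shows.

Under Assumption~\ref{as:wp}, the \textbf{RM-transformation} $T=L\tilde L^{-1}\colon X\to H^{-1}$ is bounded, and the space of \textbf{RM-invariant data} is
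\[
K=\Ker(T-I)=\{f\in X: u=\tilde u\}.
\]

\subsection{A one-dimensional example}\label{sec:1d}

Take the coefficient used in the experiments of~\cite{LZ}: $\Omega=(-1,1)$, $\bar A=1$, $\chi=\frac12$ for $x<0$ and $\chi=1$ for $x>0$. Then $L(u-\tilde u)=\frac12\tilde u'(0)\delta_0$, and therefore
\begin{equation}\label{eq:1d}
u-\tilde u=\tfrac13\,\tilde u'(0)\,(1-|x|).
\end{equation}
Only the slope at the jump matters. A step of height $h$ smoothed over a length $h$ is small in $H^1$, yet it causes a deviation of order one. In higher dimensions we need such a step across an irregular jump set, and $h\chi$ already is one.

\section{Main contributions}\label{sec:main}

\subsection{Detecting the singularity by one test function}

The main result is the short proof of Theorem~\ref{thm:main}: $\Hd(J_\chi)=0$ if and only if $\mu(\Omega;\chi,\Upsilon,\cdot)$ vanishes identically. The difficulty is that only gradients may be tested, and that $\Upsilon[v]$ can change in any way when $v$ changes. So we need a function whose flux is positive for all matrix fields satisfying~\eqref{eq:ell} simultaneously. For small $h$, the function $v_h$ has this property.

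\subsection{Recovering deviation and implicit bias}

By~\eqref{eq:defect}, the flux bounds $\|u-\tilde u\|_{H^1}$ from below. The choice $\tilde u=v_h$ then leads to the other theorems of~\cite{LZ}, as the following table shows. No result of~\cite{LZ} is used in the proofs.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Statement & In~\cite{LZ} & Here & Gain\\
\midrule
removable singularity & 4.3--4.6 & \ref{thm:main}, \ref{cor:sys} & no BV structure needed\\
existence of deviation & 5.3 & \ref{thm:dev} & explicit data\\
generic deviation, eigenspace & 5.4 & \ref{thm:gen}, \ref{cor:eig} & \\
unbounded relative deviation & 5.6 & \ref{thm:sev} & no separation of interfaces\\
nearly invariant data & 5.7 & \ref{prop:near} & $c/\varepsilon$ in place of $c$\\
implicit bias & 5.8, 5.9(i) & \ref{thm:bias} & \\
quasilinear equations & 6.11, 6.13, 6.14 & \ref{thm:quasi} & no separation of interfaces\\
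\bottomrule
\end{tabular}
\end{center}

That a trained network approximates $\tilde u$ is a modelling hypothesis in~\cite{LZ}, supported there by experiments. We neither use nor prove it.

\section{Removable singularities}\label{sec:rem}

\subsection{The test function}

Fix a radial $\rho\in C_c^\infty(B_1)$ whose integral over a hyperplane through the origin equals $1$. For $d=1$ this means $\rho(0)=1$. Let $\rho_h=h^{-d}\rho(\cdot/h)$, and extend $\chi\in L^\infty(\Omega)$ by zero. Given $\zeta\in C_c^\infty(\Omega)$, set
\begin{equation}\label{eq:vh}
v_h=h\,\zeta\,(\rho_h*\chi)\in C_c^\infty(\Omega),\qquad 0<h\le1 .
\end{equation}

\begin{lemma}[gradient at jump points]\label{lem:grad}
We have $|Dv_h|\le C$ on $\Omega$, and $Dv_h(x)\to\zeta(x)j(x)$ as $h\to0$ for every $x\in J_\chi$.
\end{lemma}

\begin{proof}
Since $D\rho$ is odd, differentiating~\eqref{eq:vh} gives
\[
Dv_h(x)=-\zeta(x)\int_{B_1}\chi(x+hy)\,D\rho(y)\,dy+h\,(\rho_h*\chi)(x)\,D\zeta(x).
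\]
As $\chi$ is bounded, the first term is bounded and the second is $O(h)$, uniformly in $x$. Let $x\in J_\chi$. By~\eqref{eq:jump} and $\int D\rho\,dy=0$, the integral converges to
\[
(\chi^+-\chi^-)\int_{\{y\cdot\nu>0\}}D\rho\,dy
=-(\chi^+-\chi^-)\,\nu\int_{\{y\cdot\nu=0\}}\rho\dH=-j(x),
\]
where we used the divergence theorem on a half-space.
\end{proof}

\subsection{The necessary and sufficient condition}

\begin{theorem}[characterization of removable singularities]\label{thm:main}
Let $\chi\in L^\infty(\Omega)$ satisfy $\int_{J_\chi}|j|\dH<\infty$, and let $\Upsilon$ be uniformly elliptic. Then $\Hd(J_\chi)=0$ if and only if
\[
\mu(\Omega;\chi,\Upsilon,v)=0\qquad\text{for all }v\in C_c^1(\Omega).
\]
More precisely, if $\Hd(J_\chi)>0$, then $\zeta$ can be chosen so that
\begin{equation}\label{eq:pos}
\liminf_{h\to0}\mu(\Omega;\chi,\Upsilon,v_h)>0 .
\end{equation}
\end{theorem}

In~\cite[Theorem~4.3]{LZ} it is assumed that $\chi\in L^\infty\cap SBV$ and $\Hd(J_\chi)<\infty$. That is a special case, because $j$ is bounded.

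\begin{proof}
If $\Hd(J_\chi)=0$, then $\mu$ is an integral over a null set. Otherwise some compact subset of $\Omega$ meets $J_\chi$ in positive measure, and we take $\zeta\ge0$ equal to $1$ on that subset. Writing $Dv_h=\zeta j+(Dv_h-\zeta j)$ and using~\eqref{eq:ell}, we get
\[
\mu(\Omega;\chi,\Upsilon,v_h)\ge\lambda_0\int_{J_\chi}\zeta|j|^2\dH-\Lambda_0\int_{J_\chi}|j|\,|Dv_h-\zeta j|\dH .
\]
The first integral is positive and does not depend on $h$. By Lemma~\ref{lem:grad}, the second integrand is at most $C|j|$ and tends to zero pointwise. Dominated convergence gives~\eqref{eq:pos}.
\end{proof}

\begin{corollary}[characterization for systems]\label{cor:sys}
Let each pair $(\chi^{\alpha\beta},\Upsilon^{\alpha\beta})$, $1\le\alpha,\beta\le d'$, be as in Theorem~\ref{thm:main}. Then all the sets $J_{\chi^{\alpha\beta}}$ are $\Hd$-null if and only if
\[
\sum_\beta\mu(\Omega;\chi^{\alpha\beta},\Upsilon^{\alpha\beta},v^\beta)=0
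\qquad\text{for all }\alpha\text{ and all }v\in C_c^1(\Omega;\R^{d'}).
\]
If $\Hd(J_{\chi^{\alpha_0\beta_0}})>0$, the sum with $\alpha=\alpha_0$ is positive for some $v\in C_c^\infty(\Omega;\R^{d'})$.
\end{corollary}

\begin{proof}
If all the jump sets are null, every term vanishes. Otherwise build $v_h$ from $\chi^{\alpha_0\beta_0}$ and take $v=v_he_{\beta_0}$, where $e_{\beta_0}$ is the coordinate vector. Only the term $\beta=\beta_0$ remains, and~\eqref{eq:pos} applies to it.
\end{proof}

\section{Deviation and implicit bias for linear problems}\label{sec:lin}

Assumption~\ref{as:coef} is in force throughout this section. Choose $\alpha_0,\beta_0$ with $\Hd(J_{\chi^{\alpha_0\beta_0}})>0$, and write $\chi=\chi^{\alpha_0\beta_0}$ and $\bar A=\bar A^{\alpha_0\beta_0}$. Let $v_h$ be given by Theorem~\ref{thm:main} with $\Upsilon=\bar A$, and put
\[
\tilde u_h=v_he_{\beta_0},\qquad f_h=\tilde L\tilde u_h\in X .
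\]
By construction, $\tilde u_h$ is a modified solution for the data $f_h$.

\subsection{Deviation exists}

\begin{theorem}[deviation of order one]\label{thm:dev}
For all small $h$, every exact solution $u_h$ with data $f_h$ satisfies $\|u_h-\tilde u_h\|_{H^1}\ge c$.
\end{theorem}

\begin{proof}
Fix $\psi\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}\zeta$. By~\eqref{eq:defect} and $\tilde L\tilde u_h=Lu_h$,
\[
\mu(\Omega;\chi,\bar A,v_h)=\langle L(u_h-\tilde u_h),\psi e_{\alpha_0}\rangle\le C\|u_h-\tilde u_h\|_{H^1}.
\]
Now use~\eqref{eq:pos}.
\end{proof}

\begin{remark}[a shortcut for the qualitative statement]
The mere existence of deviating data needs only~\eqref{eq:defect}. Suppose that $L=\tilde L$ on $C_c^\infty$. Given $\varphi$, take $w=x_ie_{\beta_0}$ near $\operatorname{supp}\varphi$, for $i=1,\dots,d$. As $\varphi$ is arbitrary, $\bar Aj_\chi=0$ holds $\Hd$-a.e. This is impossible, since $\bar A$ is invertible.
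\end{remark}

\subsection{Deviation is generic}

\begin{theorem}[generic deviation]\label{thm:gen}
Under Assumption~\ref{as:wp}, the space $X$ is closed in $L^2$, and $K$ is a proper closed subspace of $X$. Hence $X\setminus K$ is open and dense in $X$, and $L^2\setminus K$ is open and dense in $L^2$.
\end{theorem}

\begin{proof}
The operator $\tilde L$ is bounded and bounded below, so its range is closed. The space $K$ is the kernel of a bounded operator, and $f_h\notin K$ for small $h$ by Theorem~\ref{thm:dev}. A proper subspace of a normed space has empty interior.
\end{proof}

\subsection{Deviation is severe}

The deviation in Theorem~\ref{thm:dev} does not decay with $h$, so it remains to see that $\tilde u_h$ does.

\begin{lemma}[size of the test function]\label{lem:size}
If $\chi\in L^\infty(\Omega)\cap BV(\Omega)$, then $\|v_h\|_{H^1}\le Ch^{1/2}$ and $\|v_h\|_{H^2}\le Ch^{-1/2}$ for small $h$.
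\end{lemma}

\begin{proof}
Let $S=\operatorname{supp}\zeta$, $h<\operatorname{dist}(S,\partial\Omega)$ and $g=\rho_h*\chi$. Near $S$ we have $Dg=\rho_h*D\chi$. Thus, for $k=1,2$,
\[
\|D^kg\|_{L^\infty(S)}\le Ch^{-k}\|\chi\|_{L^\infty},\qquad
\|D^kg\|_{L^1(S)}\le Ch^{1-k}|D\chi|(\Omega).
\]
Multiplying the two bounds gives $\|D^kg\|_{L^2(S)}^2\le Ch^{1-2k}$. Since $|g|\le C$, the product rule for $v_h=h\zeta g$ finishes the proof.
\end{proof}

\begin{theorem}[unbounded relative deviation]\label{thm:sev}
For all small $h$, every exact solution $u_h$ with data $f_h$ satisfies
\[
\frac{\|u_h-\tilde u_h\|_{H^1}}{\|\tilde u_h\|_{H^1}}\ge c\,h^{-1/2}.
\]
In particular, the supremum of the relative deviation over all data is infinite.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:dev} and Lemma~\ref{lem:size}. Note that $\tilde u_h\ne0$ by~\eqref{eq:pos}.
\end{proof}

The relative deviation is large even for data close to $K$. Let $f_\parallel$ and $f_\perp$ denote the $L^2$-orthogonal projections of $f$ onto $K$ and $K^\perp$.

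\begin{proposition}[nearly RM-invariant data]\label{prop:near}
Suppose that Assumption~\ref{as:wp} holds and that $J$ is not dense in $\Omega$. For every small $\varepsilon>0$ there is $f\in X$ with $\|f_\parallel\|_{L^2}=1$, $\|f_\perp\|_{L^2}=\varepsilon$ and
\[
\frac{\|u-\tilde u\|_{H^1}}{\|\tilde u\|_{H^1}}\ge \frac c\varepsilon .
\]
\end{proposition}

\begin{proof}
The linear map $f\mapsto u-\tilde u$ is bounded from $X$ to $H^1$ and vanishes on $K$. So Theorem~\ref{thm:dev} gives $\|(f_h)_\perp\|_{L^2}\ge c$, while Lemma~\ref{lem:size} gives $\|f_h\|_{L^2}\le Ch^{-1/2}$. Hence $g=\varepsilon f_h/\|(f_h)_\perp\|_{L^2}$ satisfies $\|g_\perp\|_{L^2}=\varepsilon$ and $\|g_\parallel\|_{L^2}\le C_1\varepsilon h^{-1/2}$ for a constant $C_1$. Take $h=(C_1\varepsilon)^2$. Then $\|g_\parallel\|_{L^2}\le1$, and by Theorem~\ref{thm:sev} the relative deviation for $g$ is at least $c/\varepsilon$.

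It remains to adjust the norm of $g_\parallel$. Let $B\subset\Omega$ be a ball that misses $J$. By~\eqref{eq:defect}, $K$ contains $\tilde L(C_c^\infty(B))$, so it has infinite dimension. Choose an orthonormal sequence $k_n\in K$ orthogonal to $g_\parallel$. The data
\[
g+\big(1-\|g_\parallel\|_{L^2}^2\big)^{1/2}k_n
\]
have projections of the required sizes, and they have the same $u-\tilde u$ as $g$. Since $k_n\rightharpoonup0$ and $H^2$ embeds compactly in $H^1$, we have $\tilde L^{-1}k_n\to0$ in $H^1$. Their relative deviation therefore tends to that of $g$, and a large $n$ gives the claim.
\end{proof}

\begin{example}[sharpness in one dimension]
In Section~\ref{sec:1d}, $K$ is the kernel of the functional $f\mapsto\tilde u'(0)$. So $|\tilde u'(0)|$ is a fixed multiple of $\|f_\perp\|_{L^2}$. For data normalized as above, the inequality $|\tilde u'(0)|^2\le C\|\tilde u\|_{H^1}\|\tilde u\|_{H^2}$ gives $\|\tilde u\|_{H^1}\ge c\varepsilon^2$. By~\eqref{eq:1d} the relative deviation is at most $C/\varepsilon$, so the rate in Proposition~\ref{prop:near} cannot be improved in general.
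\end{example}

\subsection{Implicit bias towards the modified solution}

This last step is already short in~\cite{LZ}, and we follow the argument given there.

\begin{theorem}[implicit bias]\label{thm:bias}
Suppose that Assumption~\ref{as:wp} holds, and let $f\in X$.
\begin{enumerate}[(i)]
\item Every $w\in Y$ satisfies $\|w-\tilde u\|_{H^2}\le C_*\tilde R(w)^{1/2}$.
\item If $f$ lies in the open dense subset $X\setminus K$ of $X$, then $\delta=\|u-\tilde u\|_{H^1}$ is positive, and $\tilde R(w)\ge\delta^2/(4C_*^2)$ for every $w\in Y$ with $\|w-u\|_{H^1}\le\delta/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Assumption~\ref{as:wp} applied to $w-\tilde u$. In (ii), $\delta>0$ by the definition of $K$. The triangle inequality gives $\|w-\tilde u\|_{H^1}\ge\delta/2$, and we conclude by (i).
\end{proof}

\section{Discussion: the quasilinear case}\label{sec:quasi}

The function $v_h$ depends on $\chi$ but not on the operator, so it also serves for nonlinear equations. Let $\chi\in L^\infty(\Omega)\cap SBV^\infty(\Omega)$ with $\Hd(J_\chi)>0$. Let $W\in C^2(\R^d\times\Omega)$ and $a=D_\xi W$, and suppose that
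\[
a(0,x)=0,\qquad \lambda I\le D_\xi^2W(\xi,x)\le\Lambda I
\]
for all $\xi,x$ and some $\lambda,\Lambda>0$. These conditions are implied by the assumptions of~\cite[Section~6]{LZ}. The original and modified operators are
\[
Q[w]=-\dv\big(\chi\,a(Dw,x)\big),\qquad
\tilde Q[w]=-\chi\dv\big(a(Dw,x)\big)-\nabla\chi\cdot a(Dw,x).
\]

\begin{theorem}[deviation for quasilinear equations]\label{thm:quasi}
For a suitable $\zeta$ and all small $h$,
\[
\int_{J_\chi}j\cdot a(Dv_h,x)\dH\ge c .
\]
Moreover $f_h=\tilde Q[v_h]$ belongs to $L^\infty(\Omega)$, and every weak solution $u\in H_0^1(\Omega)$ of $Q[u]=f_h$ satisfies
\[
\|u-v_h\|_{H^1}\ge c,\qquad \frac{\|u-v_h\|_{H^1}}{\|v_h\|_{H^1}}\ge c\,h^{-1/2}.
\]
\end{theorem}

Thus the modified solution $v_h$ is at a positive distance from the whole set of exact solutions, and the relative distance is unbounded.

\begin{proof}
We have $a(Dv,x)=\Upsilon[v]Dv$ with $\Upsilon[v]=\int_0^1D_\xi^2W(tDv,x)\,dt$, which is uniformly elliptic. So the first claim is~\eqref{eq:pos}. The field $a(Dv_h,\cdot)$ is $C^1$ and vanishes outside $\operatorname{supp}\zeta$, hence $f_h$ is bounded. Fix $\psi\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}\zeta$. By~\eqref{eq:sbv} with $F=\psi\,a(Dv_h,\cdot)$, and since $\tilde Q[v_h]=Q[u]$,
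\begin{align*}
\int_{J_\chi}j\cdot a(Dv_h,x)\dH&=\langle\tilde Q[v_h]-Q[v_h],\psi\rangle\\
&=\int_\Omega\chi\,\big(a(Du,x)-a(Dv_h,x)\big)\cdot D\psi\,dx .
\end{align*}
The right side is at most $C\|u-v_h\|_{H^1}$, because $a$ is $\Lambda$-Lipschitz in $\xi$. Lemma~\ref{lem:size} gives the relative bound.
\end{proof}

\appendix

\section{Standard results from the literature}\label{app:facts}

Besides elementary Sobolev space theory, we use the following facts. Section~\ref{sec:rem} needs only (a), which is already required to define $\mu$.

\begin{enumerate}[(a)]
\item For $\chi\in L^1_{\mathrm{loc}}(\Omega)$, the set $J_\chi$ and the function $j_\chi$ are Borel~\cite[Proposition~3.69]{AFP}.

\item Let $\Omega$ be a bounded $C^{1,1}$ domain. Let $P=\sum a_{ik}D_{ik}+\sum b_iD_i$ be uniformly elliptic, with $a_{ik}\in C(\bar\Omega)$ and $b_i\in L^\infty(\Omega)$. Then $P\colon H_0^1\cap H^2\to L^2$ is an isomorphism~\cite[Theorem~9.15 and Lemma~9.17]{GT}.

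\item For $g\in W^{1,1}(\Omega)$, $\Hd$-almost every $x\in\Omega$ is a Lebesgue point: the mean of $|g-z|$ over $B_r(x)$ tends to zero with $r$ for some $z\in\R$. This is the Sobolev case of~\cite[Theorem~3.78]{AFP}.
\end{enumerate}

For $d'=1$, Assumption~\ref{as:wp} and $X=L^2$ follow from the Lax--Milgram lemma and from (b) with $P=-\chi^{-1}\tilde L$. Fact (c) is used only in Appendix~\ref{app:eig}.

\section{Eigenvalue and eigenspace of the RM-transformation}\label{app:eig}

Theorem~5.4 of~\cite{LZ} also describes $K$ and the eigenvalues of $T$. Nothing above depends on this description, but we prove it so that the whole of that theorem is covered. For $w\in Y$, define $Dw$ at $\Hd$-a.e.\ point by its Lebesgue values, and set
\[
q^\alpha[w]=\sum_\beta j_{\chi^{\alpha\beta}}\cdot\bar A^{\alpha\beta}Dw^\beta\qquad\text{on }J .
\]

\begin{lemma}[the difference of the operators is singular]\label{lem:sing}
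Under Assumption~\ref{as:coef}, the following are equivalent for $w\in Y$:
\begin{enumerate}[(i)]
\item $\tilde Lw-Lw\in L^2$;
\item $q[w]=0$ $\Hd$-a.e.\ on $J$;
\item $\tilde Lw=Lw$.
\end{enumerate}
\end{lemma}

\begin{proof}
By mollification, fact (c) and dominated convergence, \eqref{eq:sbv} holds for each $\chi^{\alpha\beta}$ and every compactly supported $F\in H^1\cap L^\infty$. Since $Dw$ may be unbounded, we use the weights $\eta_k=(1+|Dw|^2/k^2)^{-1/2}$. Both $\eta_k$ and $\eta_kDw$ are bounded, smooth, Lipschitz functions of $Dw$. They therefore lie in $H^1\cap L^\infty$, and their Lebesgue values are computed from those of $Dw$. Also $\eta_k\to1$ in $H^1$, because $|D\eta_k|\le|D^2w|/k$. Taking $F=\eta_k\varphi^\alpha\bar A^{\alpha\beta}Dw^\beta$ and summing, we obtain
\[
\langle\tilde Lw-Lw,\eta_k\varphi\rangle=\int_J\eta_k\,q[w]\cdot\varphi\dH\qquad\text{for }\varphi\in C_c^\infty .
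\]
If (i) holds, this identity with $k=1$ equates an absolutely continuous measure with a finite measure carried by the Lebesgue null set $J$. Both must vanish, and (ii) follows since $\eta_1>0$. If (ii) holds, letting $k\to\infty$ gives (iii). Clearly (iii) implies (i).
\end{proof}

\begin{corollary}[eigenvalue and eigenspace]\label{cor:eig}
Under Assumptions~\ref{as:coef} and~\ref{as:wp},
\[
K=\{\tilde Lw: w\in Y,\ q[w]=0\ \ \Hd\text{-a.e.\ on }J\},
\]
and $T$ has no real or complex eigenvalue other than $1$. If $J$ is not dense in $\Omega$, then $1$ is an eigenvalue.
\end{corollary}

\begin{proof}
The formula for $K$ is the equivalence of (ii) and (iii). If $f=\tilde Lw$ and $Tf=zf$, then $\tilde Lw-Lw=(1-z)f$ lies in $L^2$. Lemma~\ref{lem:sing}, applied to the real and imaginary parts of $w$, gives $(1-z)f=0$. Finally, if a ball $B\subset\Omega$ misses $J$, then $K$ contains $\tilde L(C_c^\infty(B))\ne\{0\}$.
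\end{proof}

\end{document}
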